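# Asymptotics of $k$-mean clustering with a singular Hessian under long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit theory of univariate $k$-mean clustering, with a unique optimum and a singular Hessian, is carried from mixing sequences to linear processes whose covariances have order $n^{-D}$, $0<D<1$. The innovations are regular and have four moments. For $D>1/2$ the split points have, up to scale, the same limit laws as for independent data. For an optimum of finite order $\ell$ this persists for all $D$ above a critical value, equal to $1/2$ or $(\ell-2)/(2\ell-2)$. Below that value the rate is slower and the limit minimizes a polynomial with coefficients in Wiener chaos. This is proved for two clusters, and for any number of clusters under a nondegeneracy condition. In one case the sign of the limit is determined only for symmetric innovations.

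*AMS Subject Classification:* 60F05, 62E20, 62H30, 62M10

*Keywords:* Singular Hessian; Split points; Long memory; Linear processes; Wiener chaos; Weak limits

## 1. Introduction

For independent observations and a nonsingular Hessian, the $k$-mean estimators are consistent and asymptotically normal at rate $n^{1/2}$ (Hartigan, 1978; Pollard, 1981, 1982a). Serinko and Babu (1992) took up the singular case on the line, where the rate is slower and the limit is a signed power of a normal variable. Theorem 3 of Serinko and Babu (1995) reaches the same conclusion for stationary sequences with four moments. These must be $\varphi$-mixing with $\sum\varphi^{1/2}(n)<\infty$, or strongly mixing at an exponential rate.

Later work on degenerate optima, such as Radchenko (2008), Ferger (2025) and Nakabayashi (2026), assumes independence. Bharath (2013) treats a related clustering criterion under $\beta$-mixing. Minimum contrast estimators have also been studied under long memory, from Beran (1991) to Moldavskaya (2026), but to my knowledge not at a singular Hessian.

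This paper takes the singular theory past mixing, always assuming a unique optimum. Theorem 1 weakens the moment and mixing conditions of the 1995 theorem and does without its regular variation condition. It also covers regular linear processes with covariances of order $n^{-D}$, $D>1/2$, which are not summable.

The main result, Theorem 2, finds where the classical law ends. For such linear processes and an optimum of finite order $\ell$, it gives an explicit critical exponent $D_*$ and the rate $n^\gamma$, where

$$\gamma=\frac{\min(1,D/D_*)}{2(\ell-1)},\qquad D\ne D_* .$$

For two clusters this rate is always exact. In that case $D_*=1/2$ if the clusters have unequal probabilities, and $D_*=(\ell-2)/(2\ell-2)$ otherwise. For more clusters, exactness below $D_*$ needs a nondegeneracy condition. Three new kinds of limit appear below $D_*$:

- a root of a second-chaos variable;
- the minimizer of a random quartic;
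- a law with an atom at zero, identified up to sign, and completely for symmetric innovations.

The last two do not come from a random linear perturbation of the population criterion, because the curvature of the sample criterion is itself random at the leading order.

The mechanism is the following. To first order, long memory translates the empirical distribution (Dehling and Taqqu, 1989; Ho and Hsing, 1996), and split points ignore translations. Koul and Surgailis (2010) met a similar cancellation in goodness-of-fit testing. A singular Hessian then magnifies the terms of second and third order.

Notation is set up in Section 2. Section 3 reduces the problem to one variable and proves Theorem 1. Section 4 treats strong dependence. The empirical process estimates are in the appendix.

## 2. Background

Let $X_1,X_2,\dots$ be a stationary ergodic real sequence with distribution function $F$ and finite variance, and fix $k\ge2$. For $a_1<\dots<a_k$ and $0=t_0<\dots<t_k=1$, put

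$$S(a,t)=\sum_{j=1}^k\int_{t_{j-1}}^{t_j}(F^{-1}(u)-a_j)^2\,du,\qquad m_j(a)=\tfrac12(a_j+a_{j+1}).$$

The minimum of $S$ over $a$ is $\operatorname{Var}X-B(t)$, where $B$ is the split function of Serinko and Babu. The minimum over $t$ is

$$W(a)=E\min_j(X-a_j)^2=E(X-a_1)^2-2\sum_{j<k}(a_{j+1}-a_j)E(X-m_j(a))^+.\tag{1}$$

The split point vector $p$ maximizes $B$, and the cluster center vector $c$ minimizes $W$. Replacing $F$ by the empirical distribution function $F_n$ gives $W_n$ and an optimal pair $(c_n,p_n)$, which satisfies

$$F_n(m_j(c_n)-)\le p_{nj}\le F_n(m_j(c_n)).\tag{2}$$

The conditions on the population are:

(H1) Up to order, $W$ has a unique minimizer $c$, and $c_1<\dots<c_k$.

(H2) $F$ has a continuous positive density $f$ near each $m_j=m_j(c)$.

(H3) The Hessian $\Gamma$ of $W$ at $c$ is singular.

By (1) and (H2), $W$ is $C^2$ near $c$, and $p_j=F(m_j)$. The matrices $\Gamma$ and $-B^{(2)}(p)$ are the Schur complements of the two positive definite diagonal blocks of the Hessian of $S$. So (H3) says exactly that $B^{(2)}(p)$ is singular.

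Condition (H1) gives $c_n\to c$ a.s. Indeed, $\sup|W_n^{1/2}-W^{1/2}|$ is at most the quadratic Wasserstein distance from $F_n$ to $F$ (Pollard, 1982b), and this tends to zero by the ergodic theorem. Every minimizing sequence of $W$ tends to $c$, since the escape of a center would produce an optimum with fewer centers.

The matrix $\Gamma$ is positive semidefinite and tridiagonal, with $\Gamma_{j,j+1}=-\frac12(c_{j+1}-c_j)f(m_j)<0$. By the Perron–Frobenius theorem, its kernel is spanned by a vector $e$ with positive entries. Normalize it by $e_1+e_2=2$. With $m_0=-\infty$ and $m_k=\infty$, define

$$v_j=\tfrac12f(m_j)(e_j+e_{j+1})\quad(j<k),\qquad \psi(x)=2e_j(x-c_j)\quad(m_{j-1}<x\le m_j).$$

Let $\mathbf 1=(1,\dots,1)$ and $\partial=\sum_j\partial/\partial a_j$. When $f$ is smooth, put

$$W_\theta=W+\sum_{q=2}^Q\theta_q\,\partial^qW,\qquad\theta=(\theta_2,\dots,\theta_Q).$$

If $Q\le1$, there is no $\theta$, $W_\theta=W$, and smoothness is not needed.

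The matrix $\Gamma$ is positive definite on $U=\{h:h_1+h_2=0\}$. Hence for small $(s,\theta)$, the function $W_\theta$ is uniformly strongly convex on the part of $c+se+U$ near $c$. Let $a(s,\theta)$ be its minimizer there. By the implicit function theorem, $a$ is $C^1$, and smooth if $f$ is, with $a(0,0)=c$ and $\partial_sa(0,0)=e$. Define

$$V(s;\theta)=W_\theta(a(s,\theta))-W_\theta(a(0,\theta)),\qquad V(s)=V(s;0).$$

On a small interval $[-s_0,s_0]$, one has $V(s)>0$ for $s\neq0$, and $V'(s)=o(s)$.

## 3. Mixing and linear observations

The two sampling conditions are:

(S1) The sequence is strongly mixing. For some $r>2$, $E|X|^r<\infty$ and $\sum n^{2/(r-2)}\alpha(n)<\infty$. Also $\sigma^2=\lim n^{-1}\operatorname{Var}\sum_{i\le n}\psi(X_i)>0$.

(S2) $X_i=\sum_{j\ge0}b_j\varepsilon_{i-j}$, where $b_0>0$ and $b_j\sim b\,j^{-(1+D)/2}$ with $b>0$, $0<D<1$. The $\varepsilon_i$ are i.i.d. with mean $0$, variance $1$, finite fourth moment and an everywhere positive density. For some $\delta>0$, $|Ee^{it\varepsilon}|=O(|t|^{-\delta})$.

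Both mixing conditions of Serinko and Babu (1995) imply the summability in (S1) with $r=4$. Positivity of $\sigma^2$ takes the place of their condition (M5). Under (S2), $f$ is positive and infinitely differentiable, so (H2) is automatic, and no variance condition is needed. Fractional ARIMA$(0,d,0)$ processes with such innovations satisfy (S2) with $D=1-2d$.

Under (S1), put $Q=0$ and $\tau_n=0$. Under (S2), put $Q=\lfloor1/D\rfloor$, $\tau_n=\bar X_n$ and

$$A_{iq}=\sum_{0\le j_1<\dots<j_q}\prod_{r=1}^qb_{j_r}\varepsilon_{i-j_r},\qquad Y_{nq}=\frac1n\sum_{i=1}^nA_{iq},\qquad\theta_{nq}=\sum_{r=0}^q\frac{(-1)^rY_{nr}\,\tau_n^{q-r}}{(q-r)!}.$$

Here $A_{i0}=1$ and $Y_{n1}=\tau_n$, so $\theta_{n0}=1$ and $\theta_{n1}=0$. Write $\theta_n=(\theta_{n2},\dots,\theta_{nQ})$. Since

$$|\operatorname{Cov}(A_{0q},A_{iq})|\le\Big(\sum_j|b_jb_{j+i}|\Big)^q=O(i^{-qD}),$$

one has, for $q\le Q$,

$$Y_{nq},\ \theta_{nq}=O_p(n^{-qD/2}),\quad\text{with an extra factor }(\log n)^{1/2}\text{ if }qD=1.\tag{3}$$

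The argument has two steps. The sample criterion, translated by $\tau_n$, is first compared with $W_{\theta_n}$. The directions in $U$ are then eliminated. The first lemma is proved in the appendix.

**Lemma 1.** *Assume (H1)–(H3), and (S1) or (S2). There are random vectors $Z_n=O_p(1)$ such that $\zeta_n=\langle e,Z_n\rangle\Rightarrow N(0,\sigma^2)$ with $\sigma>0$, and the following holds for every $\delta_n\to0$. Uniformly for $a,a'$ within $\delta_n$ of $c$,*

$$W_n(a+\tau_n\mathbf 1)-W_n(a'+\tau_n\mathbf 1)=W_{\theta_n}(a)-W_{\theta_n}(a')-n^{-1/2}\langle Z_n,a-a'\rangle+o_p(n^{-1/2})|a-a'|.\tag{4}$$

*Uniformly for $y$ within $\delta_n$ of some $m_j$,*

$$F_n(y+\tau_n)=F(y)+O_p(|\theta_n|+n^{-1/2}).\tag{5}$$

Put $\tilde c_n=c_n-\tau_n\mathbf 1$ and $s_n=m_1(\tilde c_n)-m_1$. Both $\tilde c_n-c$ and $s_n$ tend to zero.

**Lemma 2.** *Under the conditions of Lemma 1,*

$$\tilde c_n-c=s_n(e+o_p(1))+O_p(|\theta_n|+n^{-1/2}),\qquad p_n-p=s_n(v+o_p(1))+O_p(|\theta_n|+n^{-1/2}).\tag{6}$$

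*For every $\delta_n\to0$ there are positive $\eta_n=o_p(1)$ such that, with probability tending to one,*

$$V(s_n;\theta_n)-V(s;\theta_n)\le n^{-1/2}\{\zeta_n(s_n-s)+\eta_n|s_n-s|\}\quad\text{for all }|s|\le\delta_n.\tag{7}$$

**Proof.** Enlarge $\delta_n$ so that it exceeds $|\tilde c_n-c|+|\theta_n|$ with probability tending to one, and use Lemma 1 with a multiple of $\delta_n$.

Write $\tilde c_n=a(s_n,\theta_n)+w_n$ with $w_n\in U$. Since $c_n$ minimizes $W_n$, (4) and strong convexity along $U$ give

$$0\ge C^{-1}|w_n|^2-O_p(n^{-1/2})|w_n|.$$

Thus $w_n=O_p(n^{-1/2})$. This proves the first part of (6). The second part follows from (2), (5) and (H2).

Next compare $\tilde c_n$ with $a(s,\theta_n)+w_n$. The derivative in $s$ of $W_{\theta_n}(a(s,\theta_n)+w_n)-V(s;\theta_n)$ is

$$\int_0^1w_n^T\,\nabla^2W_{\theta_n}(a(s,\theta_n)+uw_n)\,\partial_sa(s,\theta_n)\,du.$$

The matrix tends to $\Gamma$, the last vector tends to $e$, and $\Gamma e=0$. So the derivative is $o_p(n^{-1/2})$, uniformly in $|s|\le\delta_n$. Also

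$$a(s,\theta_n)-a(s_n,\theta_n)=(s-s_n)(e+o_p(1)).$$

Substituting these two facts in (4), and using the minimality of $c_n$ again, gives (7). □

Let $\Psi(z)$ be the largest minimizer of $V(s)-zs$ on $[-s_0,s_0]$. It is nondecreasing, tends to $0$ with $z$, and depends only on $F$ and $k$. From now on $N$ is a standard normal variable.

**Theorem 1.** *Assume (H1)–(H3), and either (S1), or (S2) with $D>1/2$. Then $p_n-p=s_n(v+o_p(1))$ and*

$$\sup_x\big|P(s_n\le x)-P\big(\Psi(\sigma N/\sqrt n)\le x\big)\big|\to0.$$

**Proof.** Here $Q\le1$, so there is no $\theta_n$. Apply (7) with $\delta_n=\max|\Psi(\pm n^{-1/4})|$, and let $s=\Psi((\zeta_n+2\eta_n)/\sqrt n)$. By the definition of $\Psi$,

$$V(s)-V(s_n)\le n^{-1/2}(\zeta_n+2\eta_n)(s-s_n).$$

If $s_n>s$, adding this to (7) gives $0\le-\eta_n(s_n-s)$, which is false. The same argument applies from below. So with probability tending to one,

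$$\Psi\big((\zeta_n-2\eta_n)/\sqrt n\big)\le s_n\le\Psi\big((\zeta_n+2\eta_n)/\sqrt n\big).$$

The sets $\{z:\Psi(z/\sqrt n)\le x\}$ are intervals, and convergence to a normal law is uniform over intervals. This gives the stated approximation.

For small $z$, $V'(\Psi(z))=z$, so $|\Psi(z)/z|\to\infty$ as $z\to0$. Hence $\sqrt n|s_n|\to\infty$ in probability, and (6) completes the proof. □

**Remark 1.** The use of monotonicity follows Smirnov's (1952) treatment of sample quantiles. Monotone functions of $N$ converge in law exactly when they converge almost everywhere. So under the conditions of Theorem 1, a norming $a_n$ gives $a_n(p_n-p)$ a weak limit if and only if it does so for an independent sample from $F$. If

$$a_n\Psi(z/\sqrt n)\to\kappa_+(z^+)^\beta-\kappa_-(z^-)^\beta,$$

the limit is this function of $\sigma N$, multiplied by $v$. These are the laws in Theorem 3 of Serinko and Babu (1995).

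## 4. Strongly dependent observations

Condition (S2) is assumed throughout this section, so $V$ is smooth. The one further condition is:

(H4) $V(s)=\kappa s^\ell+O(|s|^{\ell+1})$ for some integer $\ell$ and some $\kappa>0$.

It fails only if every derivative of $V$ vanishes at $0$. By (H1) and (H3), $\ell$ is even and at least $4$. Let $V_q(s)=(\partial^qW)(a(s,0))$, and define

$$\lambda_1=V_2'(0),\qquad\lambda_2=\tfrac12V_2''(0),\qquad\lambda_3=V_3'(0),$$

$$D_*=\begin{cases}1/2,&\lambda_1\ne0,\\ (\ell-2)/(2\ell-2),&\lambda_1=0,\end{cases}\qquad\gamma=\frac{\min(1,D/D_*)}{2(\ell-1)}.$$

These constants are explicit for two clusters, where $p$ is a scalar.

**Proposition 1.** *Let $k=2$, and assume (H1), (H3) and (S2). Then $\lambda_1=8(2p-1)f(m_1)$. If $p=1/2$, then with $\kappa_4=V^{(4)}(0)/24\ge0$,*

$$\lambda_2=8f(m_1)^2+12\kappa_4>0,\qquad\lambda_3=24f(m_1)^2+24\kappa_4>0.$$

**Proof.** Let $M(y)=E|X-y|$, so that $M'=2F-1$ and $M''=2f$. Since $EX=0$,

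$$W(y-\rho,y+\rho)=EX^2+y^2+\rho^2-2\rho M(y).$$

The minimum over $\rho$ is attained at $\rho=M(y)$, and $\partial=\partial/\partial y$. With $y=m_1+s$ it follows that

$$V=y^2-M^2+\text{const},\qquad V_2=2-2MM'',\qquad V_3=-2MM'''.\tag{8}$$

As $V\ge0$ and $V''(0)=0$, one has $V'''(0)=0$. That is, $MM'''=-3M'M''$ at $m_1$. Hence $\lambda_1=4M'M''$.

If $p=1/2$, then $M'=M'''=0$ at $m_1$, and $24\kappa_4=-2MM^{(4)}-6M''^2$. Substitute this in $\lambda_2=-M''^2-MM^{(4)}$ and $\lambda_3=-2MM^{(4)}$. □

The limits involve the following variables. Let $\phi_u(x)=b(u-x)_+^{-(1+D)/2}$, and let $I_q$ be the $q$-fold Wiener–Itô integral with respect to one Brownian motion on $\mathbb R$. For $qD<1$ put

$$H_q=\frac1{q!}I_q\Big(\int_0^1\phi_u^{\otimes q}\,du\Big).$$

Thus $H_1$ is normal and $H_2$ is a Rosenblatt variable. The variables $n^{qD/2}Y_{nq}$, $qD<1$, converge jointly in law to the $H_q$ (Surgailis, 1982; Bai and Taqqu, 2013). Therefore, jointly,

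$$n^D\theta_{n2}\Rightarrow\Theta_2=H_2-\tfrac12H_1^2\quad(D<\tfrac12),\qquad n^{3D/2}\theta_{n3}\Rightarrow\Theta_3=-H_3+H_1H_2-\tfrac13H_1^3\quad(D<\tfrac13).\tag{9}$$

**Lemma 3.** *In the ranges given in (9), $\Theta_2$ and $\Theta_3$ have densities, and $0<P(\Theta_2>0)<1$.*

**Proof.** Put $\bar\phi=\int_0^1\phi_u\,du$. By the product formula, the kernel of $\Theta_q$ in the $q$th chaos is

$$\frac1{q!}\int_0^1(\bar\phi-\phi_u)^{\otimes q}\,du.$$

Pair it with $g^{\otimes q}$, where $g$ is the indicator of $(3/4,1)$. The function $w(u)=\langle\phi_u,g\rangle$ vanishes on $[0,3/4]$ and is positive on $(3/4,1]$. With $\bar w=\int_0^1w$, one has $\int(w-\bar w)^2>0$. By Hölder's inequality,

$$\int(w-\bar w)^3\ge\int w^3-3\bar w\int w^2\ge\tfrac14\int w^3>0.$$

So neither kernel vanishes. A nonconstant finite sum of multiple Wiener integrals has a density (Shigekawa, 1980).

The kernel of $\Theta_2$ is positive semidefinite. Hence $\Theta_2=\sum_i\nu_i(N_i^2-1)-\frac12EH_1^2$, with independent standard normal $N_i$ and with $\nu_i\ge0$ not all zero. This variable has negative mean and is unbounded above. □

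The main result follows.

**Theorem 2.** *Assume (H1), (H3), (H4), (S2) and $D\ne D_*$. Put $x_n=n^\gamma s_n$. Then $x_n=O_p(1)$ and*

$$n^\gamma(p_n-p)=x_nv+o_p(1).$$

*In cases (i)–(iii), $x_n\Rightarrow\xi$, where $\xi$ is the a.s. unique, a.s. nonzero minimizer of the polynomial shown.*

*(i) If $D>D_*$, the polynomial is $\kappa x^\ell-\sigma Nx$.*

*(ii) If $D<D_*$ and $\lambda_1\ne0$, it is $\kappa x^\ell+\lambda_1\Theta_2x$.*

*(iii) If $D<D_*$, $\lambda_1=0$, $\ell=4$ and $\lambda_3\ne0$, it is $\kappa x^4+\lambda_2\Theta_2x^2+\lambda_3\Theta_3x$.*

*(iv) In all remaining cases,*

$$|x_n|\Rightarrow R=\Big\{\frac{2(\lambda_2\Theta_2)^-}{\ell\kappa}\Big\}^{1/(\ell-2)}.$$

*If $\lambda_2\ne0$, then $0<P(R=0)<1$. If the innovations are symmetric, $x_n$ converges in law to $R$ times an independent fair sign.*

**Proof.** Since $a(s,\theta)$ minimizes $W_\theta$ along $U$, the derivative of $V(s;\theta)$ in $\theta_q$ at $\theta=0$ is $V_q(s)-V_q(0)$. Also $V(0;\theta)=0$. With the convention $\theta_q=0$ for $q>Q$, Taylor's formula gives

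$$\begin{aligned}V(s;\theta)={}&\kappa s^\ell+\lambda_2\theta_2s^2+(\lambda_1\theta_2+\lambda_3\theta_3)s\\&+O\Big(|s|^{\ell+1}+|\theta_2||s|^3+|\theta_3|s^2+\Big(|\theta|^2+\sum_{q\ge4}|\theta_q|\Big)|s|\Big).\end{aligned}\tag{10}$$

Put $\delta_n=n^{-\gamma}$ and $\Pi_n(x)=\kappa x^\ell+\beta_nx^2+\alpha_nx$, where

$$\alpha_n=\frac{\lambda_1\theta_{n2}+\lambda_3\theta_{n3}-n^{-1/2}\zeta_n}{\delta_n^{\ell-1}},\qquad\beta_n=\frac{\lambda_2\theta_{n2}}{\delta_n^{\ell-2}}.$$

The limit $(\alpha,\beta)$ of $(\alpha_n,\beta_n)$ is found from Lemma 1, (3) and (9).

- Let $D>D_*$. Then $\delta_n^{\ell-1}=n^{-1/2}$ and $D>1/3$, so $Q\le2$. If $\lambda_1\ne0$, then $Q=1$. If $\lambda_1=0$, then $\delta_n^{\ell-2}=n^{-D_*}$, which dominates $\theta_{n2}$. In either event $(\alpha,\beta)=(-\sigma N,0)$.
- Let $D<D_*$ and $\lambda_1\ne0$. Then $\delta_n^{\ell-1}=n^{-D}\gg n^{-1/2}$, and $(\alpha,\beta)=(\lambda_1\Theta_2,0)$.
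- Let $D<D_*$ and $\lambda_1=0$. Then $\delta_n^{\ell-2}=n^{-D}$ and $\delta_n^{\ell-1}\gg n^{-1/2}$. For $\ell=4$ one has $D<1/3$ and $\delta_n^3=n^{-3D/2}$, so $(\alpha,\beta)=(\lambda_3\Theta_3,\lambda_2\Theta_2)$. For $\ell\ge6$ one has $\delta_n^{\ell-1}\ge n^{-5D/4}$, so $(\alpha,\beta)=(0,\lambda_2\Theta_2)$.

In every case $n^{-1/2}\le\delta_n^{\ell-1}$, and (3) gives

$$\theta_{n2}=O_p(\delta_n^{\ell-2}),\qquad\theta_{n3}=O_p(\delta_n^{\ell-1}),\qquad|\theta_n|^2+\sum_{q\ge4}|\theta_{nq}|=o_p(\delta_n^{\ell-1}).$$

At $s=\delta_nx$, the remainder in (10) is therefore $\delta_n^\ell\,o_p(|x|+|x|^\ell)$, uniformly for $s$ in any shrinking neighborhood of $0$. Dividing (7) by $\delta_n^\ell$ shows that for each fixed $x$,

$$\Pi_n(x_n)\le\Pi_n(x)+o_p(1+|x_n|^\ell).\tag{11}$$

The choice $x=0$ gives $x_n=O_p(1)$. Since $|\theta_n|+n^{-1/2}=o_p(\delta_n)$, the representation of $p_n-p$ follows from (6).

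Suppose $(x_n,\alpha_n,\beta_n)\Rightarrow(\xi,\alpha,\beta)$ along a subsequence. Applying (11) to all rational $x$ shows that $\xi$ a.s. minimizes $\kappa x^\ell+\beta x^2+\alpha x$.

If $\alpha<0$, every minimizer is positive. The derivative of the polynomial is convex on $(0,\infty)$ and negative at $0$, so the minimizer is unique. The case $\alpha>0$ is symmetric. By Lemma 3, $\alpha\ne0$ a.s. in cases (i)–(iii), and these cases are proved.

In case (iv), $\alpha=0$, and every minimizer has absolute value $R$. Lemma 3 gives the statement about $P(R=0)$.

Finally, let the innovations be symmetric. The sample has a joint density, and distinct partitions have distinct quadratic forms as their within-group sums of squares. So $c_n$ is a.s. unique, and $\sum_j\tilde c_{nj}$ has a symmetric law. Also $\sum_jc_j=0$ by (H1). By (6),

$$n^\gamma\sum_j\tilde c_{nj}=x_n\sum_je_j+o_p(1).$$

Every subsequential limit of $x_n$ is therefore symmetric, with absolute value distributed as $R$. □

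**Remark 2.** By Proposition 1, the limit is never identically zero when $k=2$. Take, for example, $\ell=4$ and a fractional ARIMA process with parameter $d$.

- If $p\ne1/2$, the rate $n^{1/6}$ and the law $N^{1/3}$ survive for $d<1/4$. For $d>1/4$ the rate is $n^{(1-2d)/3}$ and the law is a multiple of $\Theta_2^{1/3}$.
- If $p=1/2$, they survive for $d<1/3$. For $d>1/3$ the rate is $n^{1/2-d}$ and the law is the quartic one of (iii).

In case (iv) with $\lambda_2\neq0$, the sign of $\lambda_2\Theta_2$ decides whether the limiting criterion has one well or two.

**Remark 3.** The theorem does not treat $D=D_*$, nor the sign in (iv) for asymmetric innovations. When $\lambda_2=0$ in (iv), which requires $k\ge3$, it gives only $p_n-p=o_p(n^{-\gamma})$.

The cluster centers behave as follows.

**Corollary 1.** *Under the conditions of Theorem 2,*

$$n^\gamma(c_n-c)=x_ne+n^\gamma\bar X_n\mathbf 1+o_p(1).$$

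*The second term vanishes in the limit unless $\ell=4$, $\lambda_1=0$ and $D<1/3$. In case (iii), $n^{D/2}(c_n-c)\Rightarrow\xi e+H_1\mathbf 1$.*

**Proof.** Use (6). One has $\gamma<D/2$ except in the stated case, where $\gamma=D/2$. In case (iii), include $n^{D/2}Y_{n1}$ in the joint convergence used in the proof of Theorem 2. □

The last result shows that all four cases occur.

**Proposition 2.** *Let $k=2$, $0<D<1$, and let $\ell\ge4$ be even. Some process satisfying (S2), (H1), (H3) and (H4), with these values of $D$ and $\ell$, has $p\ne1/2$. Another has symmetric innovations and $p=1/2$.*

**Proof.** A smooth function $M$ with $M''>0$ and $M(y)-|y|\to0$ at $\pm\infty$ equals $E|\varepsilon-y|$ for a centered variable $\varepsilon$ with density $M''/2$.

Start from $M=(1+y^2)^{1/2}$. On $(1,\infty)$, change its density smoothly to a positive one with an exponential tail, keeping the mass and the first moment. Do this so that the change has the sign pattern $-,+,-$, and do the same by symmetry on $(-\infty,-1)$. Two integrations show that the new function satisfies $M_0^2\le1+y^2$, with equality on $[-1,1]$. The set where equality holds is compact.

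Fix $m\in(-1,1)$. Let $u\ge0$ be smooth with compact support, equal to $(y-m)^\ell$ near $m$, and positive elsewhere on the set of equality. Let $\chi$ be a smooth cutoff equal to $1$ near $m$. For a small fixed $\eta>0$ and small $\omega\in\mathbb R^{\ell-1}$, put

$$M_\omega^2=M_0^2-\eta u-\chi\sum_{j=1}^{\ell-1}\omega_j(y-m)^j.$$

Take innovations with density $M_\omega''/2$, and coefficients $b_0=1$ and $b_j=t\,j^{-(1+D)/2}$ for $j\ge1$. After rescaling, (S2) holds for $t>0$.

Let $G_{\omega,t}(y)=y^2-(E|X-y|)^2$. As $t\to0$, it converges with all derivatives to $y^2-M_\omega^2$, uniformly for bounded $y$ and small $\omega$. The continuous map

$$\omega\mapsto\big(G^{(j)}_{\omega,t}(m)/j!\big)_{1\le j<\ell}$$

thus tends uniformly to the identity. By Brouwer's theorem it has a zero $\omega(t)$, with $\omega(t)\to0$.

For small $t$ and $\omega=\omega(t)$, the derivative $G_{\omega,t}^{(\ell)}$ is positive on a fixed neighborhood of $m$. Elsewhere $G_{\omega,t}>G_{\omega,t}(m)$. This follows on compact sets from the convergence above, and at infinity from the uniform bound

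$$|G_{\omega,t}(y)|=4E(X-y)^+E(y-X)^+=O(y^{-2}).$$

By (8), conditions (H1), (H3) and (H4) hold, with $m_1=m$.

The equation $G_{\omega,t}'(m)=0$ reads $2p-1=m/E|X-m|$, so $m\ne0$ gives $p\ne1/2$. For the symmetric example, take $m=0$, even functions $u$ and $\chi$, and only even $j$. □

## Appendix

This appendix proves Lemma 1. The martingale expansion in Step 3 follows the method of Ho and Hsing (1996) and Wu (2003).

Let $\mathcal G$ be the linear span of the functions $1$, $x$, $1\{x\le y\}$ and $(x-y)^+$, $y\in\mathbb R$. For $g\in\mathcal G$ put

$$\mu_q(g)=\frac{d^q}{dt^q}Eg(X+t)\Big|_{t=0},\qquad\rho_i(g)=g(X_i)-\sum_{q=0}^Q\mu_q(g)A_{iq},\qquad R_n(g)=n^{-1/2}\sum_{i=1}^n\rho_i(g).$$

Under (S1) only the term $q=0$ is present. Two facts will be proved.

(A) For each $g\in\mathcal G$, $R_n(g)$ has a centered normal limit. Its variance is positive when $g=\psi$.

(B) The process $y\mapsto R_n(1\{\cdot\le y\})$ is asymptotically equicontinuous near each $m_j$.

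*Step 1: (A) and (B) imply the lemma.* Let $g_a(x)$ be the vector with components

$$-2(x-a_j)1\{m_{j-1}(a)<x\le m_j(a)\}.$$

Its sample average is $\nabla W_n(a)$ off finitely many hyperplanes, and $Eg_a(X+t)=\nabla W(a-t\mathbf 1)$. So off these hyperplanes,

$$\nabla W_n(a)=\sum_{q=0}^QY_{nq}(-\partial)^q\nabla W(a)+n^{-1/2}R_n(g_a).\tag{12}$$

Put $Z_n=-R_n(g_c)$, so that $\zeta_n=R_n(\psi)$. The components of $g_a$ are combinations of $1$, $x$, $1\{x\le m_j(a)\}$ and $(x-m_j(a))^+$, with coefficients affine in $a$. Also

$$(x-y)^+-(x-m)^+=-\int_m^y1\{x>u\}\,du.$$

By (A) and (B), $R_n(g_a)=-Z_n+o_p(1)$ uniformly on shrinking neighborhoods of $c$.

Replace $a$ by $a+\tau_n\mathbf 1$ in (12), and under (S2) expand the sum in powers of $\tau_n$. The terms with at most $Q$ factors $\partial$ add up to $\nabla W_{\theta_n}(a)$. By (3), the rest is $O_p(n^{-(Q+1)D/2}\log n)$, which is $o_p(n^{-1/2})$ because $(Q+1)D>1$. Integration along segments and the continuity of $W_n$ give (4). The same expansion for $1\{x\le y\}$ gives (5).

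*Step 2: mixing sequences.* Under (S1), (A) follows from the central limit theorem of Doukhan, Massart and Rio (1994), which holds under the moment and summability conditions of (S1).

These conditions also give $\alpha(n)=O(n^{-a})$ for some $a>1$. At this rate, the empirical process of a stationary sequence with a continuous marginal converges to a continuous Gaussian process (Rio, 2017, Theorem 7.2). Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform, using independent randomization at the atoms of $F$. This does not increase the mixing coefficients. Since $F$ is continuous near each $m_j$, (B) follows.

*Step 3: asymptotic normality under (S2).* Let $\mathcal F_j=\sigma(\varepsilon_i:i\le j)$ and $\mathcal P_j=E(\cdot\mid\mathcal F_j)-E(\cdot\mid\mathcal F_{j-1})$. Hannan's (1973) theorem applies to a centered $\rho_i$ that is a fixed function of $(\varepsilon_i,\varepsilon_{i-1},\dots)$. If $\Lambda=\sum_{j\ge0}\|\mathcal P_{-j}\rho_0\|_2<\infty$, then $n^{-1/2}\sum_{i\le n}\rho_i$ is asymptotically normal with variance $\|\sum_{j\ge0}\mathcal P_0\rho_j\|_2^2$. By orthogonality, its $L^2$ norm is at most $\Lambda$.

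By the bound on the characteristic function, there is a $J\geq1$ such that $\sum_{l<J}b_l\varepsilon_{-l}$ has a density with $Q+3$ bounded derivatives. Put

$$G_j(x)=Eg\Big(x+\sum_{l<j}b_l\varepsilon_{-l}\Big),\qquad T_j=\sum_{l\ge j}b_l\varepsilon_{-l},\qquad A_q^{[j]}=E(A_{0q}\mid\mathcal F_{-j}).$$

For $j\ge J$, the derivatives of $G_j$ of orders $1,\dots,Q+2$ are bounded by

$$K=\max_{1\le r\le Q+2}\sup|G_J^{(r)}|<\infty.$$

For $j\ge J$ and $0\le r\le Q+1$, define

$$\Delta_{j,r}=G_j^{(r)}(T_j)-\sum_{q=0}^{Q-r}\mu_{q+r}(g)A_q^{[j]}.$$

Then $|\Delta_{j,Q+1}|\le K$ and $\Delta_{j,0}=E(\rho_0(g)\mid\mathcal F_{-j})$. For $r\le Q$, $\Delta_{j,r}$ is a centered reverse martingale in $j$, so it tends to $0$ in $L^2$.

One has $A_q^{[j]}-A_q^{[j+1]}=b_j\varepsilon_{-j}A_{q-1}^{[j+1]}$ and $G_{j+1}(x)=EG_j(x+b_j\varepsilon)$. Taylor's formula then gives, for $r\le Q$,

$$\Delta_{j,r}-\Delta_{j+1,r}=b_j\varepsilon_{-j}\Delta_{j+1,r+1}+E_{j,r},\qquad|E_{j,r}|\le CKb_j^2(1+\varepsilon_{-j}^2).\tag{13}$$

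These differences are orthogonal, and $b_j^2=O(j^{-1-D})$. Downward induction on $r$ yields

$$\|\Delta_{j,r}\|_2^2\le CK^2\big(j^{-(Q+1-r)D}+j^{-1}\big).$$

Using this for $r=1$ in (13),

$$\|\mathcal P_{-j}\rho_0(g)\|_2\le CK\big(j^{-(1+(Q+1)D)/2}+j^{-1-D/2}\big),\qquad j\ge J.\tag{14}$$

The bound is summable. The projections with $j<J$ are in $L^2$, so Hannan's theorem applies.

*Step 4: the variance under (S2).* One has $\sigma^2=\|\sum_{j\ge0}\mathcal P_0\rho_j(\psi)\|_2^2$. Fix $\mathcal F_{-1}$, and regard the series as a function of $\varepsilon_0$.

- The term $j=0$ is $\psi(b_0\varepsilon_0+T_1)$ plus an affine function. It is piecewise affine and discontinuous, because $\psi$ jumps by $-(e_i+e_{i+1})(c_{i+1}-c_i)\ne0$ at $m_i$.
- The terms with $j\ge1$ are continuous, because $\varepsilon$ has a density. By (13) and the bound on $\Delta_{j,1}$, their series a.s. converges locally uniformly.

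So the sum has a jump. The density of $\varepsilon_0$ is everywhere positive, and hence $\sigma^2>0$. This completes the proof of (A).

Note also that $\mu_1(\psi)=\langle e,\Gamma\mathbf 1\rangle=0$ and $\mu_2(\psi)=-\lambda_1$. In Theorem 1 and in Theorem 2(i), therefore, $\rho_i(\psi)=\psi(X_i)$, and $\sigma^2$ is the ordinary long-run variance displayed in (S1).

*Step 5: equicontinuity under (S2).* For $g=1\{\cdot\le y\}$, split $\rho_0(g)$ as

$$\big[g(X_0)-G_J(T_J)\big]+\Big[\Delta_{J,0}-\sum_{q=1}^Q\mu_q(g)\big(A_{0q}-A_q^{[J]}\big)\Big].$$

For the difference of the indicators at $y$ and $y'$, the constant $K$ and the $\mu_q$ are $O(|y-y'|)$. Each $A_{0q}-A_q^{[J]}$ has only finitely many nonzero projections. By (14), the normalized sums of the second bracket have increments of $L^2$ norm $O(|y-y'|)$. They are asymptotically equicontinuous by Kolmogorov's criterion.

Along each residue class modulo $J$, the first bracket gives bounded martingale differences. The increment over an interval of length $h$ has conditional variance at most $Ch$. By Rosenthal's inequality, the corresponding increment of the normalized sum has fourth moment at most $C(h^2+h/n)$.

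For any $\eta>0$, Kolmogorov's chaining bound therefore gives equicontinuity on a grid of mesh $\eta/\sqrt n$. The indicators are monotone in $y$ and their compensators are Lipschitz. So between neighboring grid points, the oscillation is at most the increment across that cell plus $C\eta$. Letting $\eta\to0$ proves (B). □
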